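# Instance-Optimal Regret in Infinite-Horizon Dynamic Fair Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resources arrive one at a time and must be divided at once among $n$ agents with linear utilities. The planner is judged by the egalitarian welfare relative to the hindsight optimum, but does not know when the judgment will be made. Balseiro and Xia (2022) obtained bounded regret for a known horizon and a known distribution with finite support. They asked about infinite horizons, infinitely many types, misspecified distributions and dependent arrivals. We treat these questions together. To each distribution we attach a convex function $\Gamma$, the fluid welfare lost by favoring the agents in turn. We show that the optimal regret up to time $T$ has order
$$\Phi(T)=\min_{0<u\le 1}\{1/u+T\,\Gamma(u)\}.$$
A single policy, which knows neither the distribution nor the horizon, has regret $O(\Phi(T))$ at every $T$ for every distribution. No policy improves on this beyond constants, even if it sees the entire arrival sequence in advance. The lower bound requires only that each agent competes with the others for resources, as happens whenever utilities are positive. Both bounds hold for a class of Markovian arrivals. The optimal regret is $\Theta(T^{1/3})$ for densities bounded above and below, and every exponent in $[0,1/2]$ occurs. For IID arrivals with finite support we prove, with no further assumption, that it is either bounded or $\Theta(\sqrt T)$, and we determine which.

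## 1. Introduction

Food banks, organ networks and computing clusters distribute resources that cannot be stored, among recipients who value them differently. A standard measure of their performance is the egalitarian welfare, the cumulative utility of the worst-off recipient. Such institutions rarely have a closing date. They may be reviewed at any time, so their allocations should be nearly optimal at all times.

Balseiro and Xia (2022) studied this problem with a known horizon $T$ and finitely many resource types of known probabilities. Under every smooth Hölder-mean welfare, they showed that a static policy has $O(1)$ regret against the hindsight optimum. That policy does not use $T$. Under the egalitarian welfare it can lose $\Theta(\sqrt T)$, and they recovered $O(1)$ regret, even on degenerate instances, with a policy called $\mathsf{BIRT}$.

The $\mathsf{BIRT}$ policy relies on the horizon. It lets the agents' utilities drift apart and reconciles them on a schedule counted backward from $T$. Without a horizon, the utilities must be kept close throughout, and every correction may waste resources. We determine how much this costs, instance by instance.

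**Contributions.** We introduce the *rotation cost* $\Gamma(u)$ of a distribution. It is computed from $n+1$ fluid problems, and it measures the welfare lost when each agent in turn is favored by a margin $u$. It determines the rate $\Phi(T)$ in the abstract.

Our first result is a lower bound (Theorem 1). Over any $T$ consecutive periods, the average regret of any policy is at least $c\,\Phi(T)-C$. This holds even for a clairvoyant who knows all arrivals but not the time of evaluation. The only assumption is that the instance is *competitive*: deleting any one agent raises the fluid welfare of the others.

Our second result is a matching policy (Theorem 2), which we call Forward Infrequent Re-solving with Tilting ($\mathsf{FIRT}$). Its only input is $n$. It never splits a resource, and it re-solves $O(\log T)$ times in $T$ periods. Its regret is at most $C\,\Phi(T)$ for all $T$ and all distributions on $[0,1]^n$. On competitive instances, a planner who knows nothing is therefore within constants of one who knows everything except the horizon.

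The two theorems assume no density, growth or nondegeneracy condition, and they lose no logarithmic factor. Their constants do not depend on the number of types or on the smallest type probability. Finally, Theorem 3 classifies all finite-support IID instances, competitive or not. Table 1 shows the effect of removing the horizon.

| Distribution | Horizon known | Horizon unknown |
|---|---|---|
| Finite support, one fluid price | $O(1)$ (Balseiro and Xia) | $O(1)$ |
| Finite support, competitive, several fluid prices | $O(1)$ (Balseiro and Xia) | $\Theta(\sqrt T)$ |
| Density bounded above and below | $O(\log T)$ (Lemma 4) | $\Theta(T^{1/3})$ |
| Any competitive distribution | | $\Theta(\Phi(T))$, up to an additive constant |

*Table 1. Egalitarian regret under IID arrivals. Fluid prices are the optimal dual solutions of the fluid problem.*

### 1.1. Related work

**Fair allocation.** For the egalitarian welfare with an unknown distribution, regret of order $\sqrt T$, up to logarithms, follows from Devanur et al. (2019), Agrawal and Devanur (2015), and Kawase and Sumita (2022). Ma et al. (2025) obtain $O(\log T)$ for regularized allocation, including max-min regularizers, given the horizon and under second-order growth and nondegeneracy conditions. Yang et al. (2026) show that a greedy policy has $\tilde O(1)$ regret for the smooth Hölder means, and they exclude the egalitarian case. Sinclair et al. (2023) establish a trade-off between envy and efficiency when agents, rather than resources, arrive online.

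**Dynamic resource allocation.** With a known horizon and finitely many types, bounded regret does not require nondegeneracy (Bumpensanti and Wang 2020, Vera and Banerjee 2021). It also survives unknown and Markov-modulated arrivals (Li and Zhang 2026). With infinitely many types, Besbes et al. (2022) and Chen and Wang (2025) find a range of regret exponents over classes of distributions. All these policies use the horizon. Balseiro et al. (2022) study competitive ratios for fixed budgets under an uncertain horizon. In dynamic matching, bounded regret at all times is attainable under a general position condition and can fail without it (Kerimov et al. 2024, Gupta 2024). Theorem 3 is a counterpart of those results.

**Queueing control.** The closest ideas come from trade-offs between cost and queue length, beginning with Berry and Gallager (2002). The exponent $1/3$ appears for smooth pricing problems in Kim and Randhawa (2018) and Varma et al. (2023). Huang and Neely (2011) and Qu and Varma (2026) distinguish smooth from polyhedral instances. Huang et al. (2014) combine an empirical dual solution with the current backlog, and our prices have that form. Lifshits and Setterqvist (2015) show that tracking a Brownian path within a tube takes energy of the same order with or without foresight, which is a continuous analogue of our comparison with a clairvoyant.

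### 1.2. Notation

We write $\Delta_n$ for the probability simplex, $\mathbf 1$ for the all-ones vector, and $H=\{\lambda\in\mathbb R^n:\lambda\cdot\mathbf 1=1\}$. Superscripts index agents, $*$ is the element-wise product, and $\|\cdot\|$ is the Euclidean norm. The spread of a vector is $\operatorname{sp}(B)=\max_iB^i-\min_iB^i$. For a distribution $P$ we write $P\varphi=\int\varphi\,dP$.

## 2. Problem formulation

There are $n\ge2$ agents. In each period $t=1,2,\dots$ a resource with utility vector $b_t\in[0,1]^n$ arrives and is divided according to $x_t\in\Delta_n$. The agents gain $y_t=b_t*x_t$, and their cumulative utilities are $B_t=\sum_{s\le t}y_s$.

A *policy* $\pi$ is any sequence of random allocations $(x_t)_{t\ge1}$. It may depend on the whole arrival sequence and on additional randomness. It is *online* if $x_t$ is measurable with respect to $\mathcal F_t=\sigma(b_1,\dots,b_t)$. In either case, the same sequence of allocations is evaluated at every horizon.

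### 2.1. Welfare metric

The egalitarian welfare and its hindsight optimum at time $T$ are
$$\mathsf{ALG}_T=\min_iB_T^i,\qquad \mathsf{OPT}_T=\max_{x_1,\dots,x_T\in\Delta_n}\ \min_i\sum_{t\le T}b_t^ix_t^i .$$
We study the *regret* and the two-sided *deviation*,
$$\mathcal R_T(\pi)=\mathbb E[\mathsf{OPT}_T-\mathsf{ALG}_T],\qquad \mathcal D_T(\pi)=\mathbb E\max_i|B_T^i-\mathsf{OPT}_T| .$$
The deviation also counts agents who receive too much. Since $\mathsf{ALG}_T\le\mathsf{OPT}_T$,
$$\mathcal R_T\le\mathcal D_T\le\mathcal R_T+\mathbb E\operatorname{sp}(B_T),\qquad \mathbb E\operatorname{sp}(B_T)\le2\mathcal D_T.\tag{1}$$

### 2.2. Arrival model

Let $P$ be any Borel distribution on $[0,1]^n$. The arrivals form a stationary Markov chain with marginal $P$ and a kernel $Q$ satisfying
$$Q(b,\cdot)\ge\alpha P(\cdot)\quad\text{for all }b,$$
where $\alpha\in(0,1]$. The IID model is the case $\alpha=1$. Smaller values allow autocorrelation: each arrival is a fresh draw with probability $\alpha$ and may otherwise depend on its predecessor.

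## 3. Fluid problem and the cost of staying balanced

A *static policy* is a measurable map $\xi:[0,1]^n\to\Delta_n$. The per-period *fluid value* is
$$\mu=\max_\xi\min_i\mathbb E[b^i\xi^i(b)],\qquad b\sim P.$$
We assume $\mu>0$. Otherwise some agent values nothing, and every policy has zero regret.

For $\lambda\in\mathbb R^n$ define
$$v(\lambda,b)=\max_i\lambda^ib^i,\qquad f(\lambda)=\mathbb E\,v(\lambda,b).$$
Both functions are convex, positively homogeneous and $1$-Lipschitz in $\lambda$. The attainable mean utility vectors form a compact convex set with support function $f$. The minimax theorem therefore gives $\mu=\min_{\Delta_n}f$. The minimizers are the *fluid prices*, and we denote their set by $\Lambda_*$.

Fix $\lambda_*\in\Lambda_*$ and an optimal static policy $\xi_*$, called a *fluid policy*. By complementary slackness, $\xi_*(b)$ is almost surely supported on the maximizers of $\lambda_*^ib^i$. Also $\mathbb E[b^i\xi_*^i(b)]\ge\mu$, with equality when $\lambda_*^i>0$.

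Now require agent $i$ to receive $u\ge0$ more than the common level. That level becomes
$$\mu_i(u)=\max_\xi\min_j\big\{\mathbb E[b^j\xi^j(b)]-u\mathbf 1\{j=i\}\big\}=\min_{\lambda\in\Delta_n}\{f(\lambda)-u\lambda^i\}.$$
Favoring each agent for one period gives everyone at least $u+\sum_i\mu_i(u)$ in expectation. The fluid policy would guarantee $n\mu$ over the same periods.

**Definition 1.** The *rotation cost* and the *rate function* of $P$ are
$$\Gamma(u)=n\mu-u-\sum_{i=1}^n\mu_i(u),\qquad \Phi(T)=\min_{0<u\le1}\Big\{\frac1u+T\,\Gamma(u)\Big\}\quad(T>0).$$

The following lemma shows that $\Gamma$ controls how fast $f$ grows away from a fluid price.

**Lemma 1.** *(a) The function $\Gamma$ is convex, nondecreasing and $n$-Lipschitz, with $\Gamma(0)=0$.*

*(b) The function $\Phi$ is nondecreasing and at least $1$. Moreover, $\Phi(kT)\le k\Phi(T)$ for $k\ge1$, and $\Phi(T)\le2\sqrt{nT}$ for $T\ge1$.*

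*(c) If $\lambda\in\Delta_n$ and $u\ge0$, or if $\lambda\in H$ and $0\le u\le\mu$, then*
$$f(\lambda)-\mu\ge\frac un\|\lambda-\lambda_*\|-\Gamma(u).$$

We measure inefficiency by the *waste*
$$W_T=T\mu-\mathbb E[\lambda_*\cdot B_T]=\mathbb E\sum_{t\le T}\ell_t,\qquad \ell_t=v(\lambda_*,b_t)-\lambda_*\cdot y_t\ge0 .$$
Waste is nondecreasing in $T$, so it cannot be recovered later. Weak duality gives $\mathsf{OPT}_T\le\sum_{t\le T}v(\lambda_*,b_t)$, and hence
$$\mathcal D_T\le W_T+\mathbb E\operatorname{sp}(B_T).\tag{2}$$

The two terms on the right are in tension. Keeping the spread below a small multiple of $1/u$ forces waste of order $\Gamma(u)$ per period.

**Proposition 1.** *Let $\kappa=\alpha^2\mu/6$. Let $m\ge1$ and $T\ge2m$ be integers, and put $u=\kappa/(2\sqrt m)$. For every policy,*
$$\frac1T\sum_{t\le T}\mathbb E\operatorname{sp}(B_t)\le\frac{\kappa^2}{32u}\quad\Longrightarrow\quad W_T\ge\frac{T\,\Gamma(u)}{4n}.$$

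Over a block of $m$ periods, chance favors some agents by about $\sqrt m$. If the spread is to stay well below $\sqrt m$, this advantage must be offset within the same block. That requires favoring other agents at a rate of about $1/\sqrt m$. Foreseeing the fluctuation does not remove the need to offset it.

To pass from spread to regret, one agent's surplus must be of some use to the others. Let $\mu_{-i}$ be the fluid value after agent $i$ is deleted.

**Definition 2.** The distribution $P$ is *competitive* if $\theta:=\min_i\mu_{-i}-\mu>0$.

Every distribution with almost surely positive utilities is competitive. Indeed, dividing the deleted agent's share equally among the others benefits each of them strictly.

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $n$, $\alpha$ and a positive lower bound on $\mu$. Their values may change from line to line.

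**Theorem 1.** *Consider any $P$, any policy $\pi$, online or not, and any integers $s\ge0$ and $T\ge1$.*

*(a) We have $\displaystyle\frac1T\sum_{t=s+1}^{s+T}\mathcal D_t(\pi)\ge c\,\Phi(T)-C$.*

*(b) If $P$ is competitive, the same bound holds with $\mathcal R_t$ in place of $\mathcal D_t$. The constants then also depend on a positive lower bound on $\theta$.*

The window may start anywhere. Knowing the horizon only to within $T$ periods thus costs order $\Phi(T)$, however long the planner has to prepare. All proofs are in Appendix A.

## 4. A policy with optimal regret at every horizon

The $\mathsf{FIRT}$ policy tracks the *imbalance*
$$X_t=B_t-\frac{B_t\cdot\mathbf 1}{n}\mathbf 1 .$$
Let $\hat P_m$ be the empirical distribution of $b_1,\dots,b_m$. Hats denote quantities computed from it. In particular, $\mathsf{OPT}_m=m\hat\mu_m$.

> **Algorithm 1. Forward Infrequent Re-solving with Tilting ($\mathsf{FIRT}$)**
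>
> Give the first resource to agent 1. For $m=1,2,4,8,\dots$:
>
> 1. Compute a fluid price $a_m$ of $\hat P_m$.
> 2. Find $u_m\in(0,1]$ minimizing $1/u+m\hat\Gamma_m(u)$, and set $\eta_m=\hat\Gamma_m(u_m)+m^{-2}$.
> 3. For $t=m+1,\dots,2m$, set $\lambda_t=a_m-\eta_mX_{t-1}$ and give resource $t$ to an agent maximizing $\lambda_t^ib_t^i$.
>
> All ties are broken lexicographically.

**Re-solving schedule.** The policy re-solves when the number of observations doubles. We call periods $m+1,\dots,2m$ *epoch $m$*. Evaluating $\hat\Gamma_m$ takes $n+1$ linear programs, and Step 2 is a convex problem in one variable.

**Tilting rule.** The price of an agent who is ahead is lowered in proportion to the lead. The tilted prices lie in $H$ and are not projected onto the simplex. Each allocation takes $O(n)$ operations.

**Step size.** The step size is essentially the estimated rotation cost. A step size $\eta$ wastes about $\eta$ per period. By Lemma 1(c), the choice $\eta=\Gamma(u)$ also produces a restoring drift of order $u$ once the imbalance exceeds order $1/u$.

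### 4.1. Performance analysis

**Theorem 2.** *For every distribution $P$ and every $T\ge1$,*
$$\mathcal R_T(\mathsf{FIRT})\le\mathcal D_T(\mathsf{FIRT})\le C\,\Phi(T).$$

Combining this with Theorem 1 gives instance optimality.

**Corollary 1.** *For every competitive $P$ and every $T\ge1$,*
$$\max_{t\le T}\mathcal R_t(\mathsf{FIRT})\le C\Big(1+\inf_\pi\frac1T\sum_{t\le T}\mathcal R_t(\pi)\Big),$$
*where $C$ also depends on $\theta$. The infimum includes policies that know $P$, $T$ and all arrivals. With $\mathcal D_t$ on both sides, the inequality holds for every $P$.*

By (2), the proof of Theorem 2 has two parts. The first bounds the imbalance.

**Proposition 2.** *Under $\mathsf{FIRT}$, $\ \mathbb E\|X_t\|^4\le Ct^2$ and $\mathbb E\|X_t\|\le C\,\Phi(t)$ for all $t\ge1$.*

The second part bounds the waste. Both must deal with estimation, although the empirical fluid price need not converge and $\hat\Gamma_m$ need not approximate $\Gamma$ within any factor. The quantity that is stable is the reciprocal of the rate function.

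**Lemma 2.** *Let $f,\Phi$ and $\tilde f,\tilde\Phi$ belong to two distributions on $[0,1]^n$. If $\tilde f-f$ is $\varepsilon$-Lipschitz, then for all $s>0$,*
$$\frac1{\tilde\Phi(s)}\ge\frac1{\Phi(ns)}-n\varepsilon .$$

After $m$ observations, $\varepsilon$ has order $1/\sqrt m$, and $1/\Phi(m)$ is never of smaller order. The data are therefore always accurate enough for the policy's purpose.

Charging $\Phi(m)$ of waste to each epoch could still lose a factor of $\log T$. We instead charge epoch $m$ the increment $\Phi(nm)-\Phi(m/(2n))$, plus an estimation term $\Phi(m)^2/\sqrt m$. The increments telescope, and the estimation terms sum to $O(\Phi(T))$.

### 4.2. Degeneracy and the need for a horizon

The growth of $\Phi$ is determined by the shape of $f$ near its minimum. In this subsection, constants may depend on $P$.

**Proposition 3.** *(a) $\Phi$ is bounded if and only if $\Gamma(u)=0$ for some $u>0$. This holds if $P$ has finite support and a unique fluid price.*

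*(b) $\Phi(T)=o(\sqrt T)$ if the fluid price is unique, and $\Phi(T)=\Theta(\sqrt T)$ otherwise.*

*(c) Let $\beta>0$. If $f(\lambda)-\mu$ lies between positive multiples of $\|\lambda-\lambda_*\|^{1+\beta}$ on $\Delta_n$, then $\Phi(T)=\Theta(T^{\beta/(1+2\beta)})$.*

*(d) If $P$ has a density on $[0,1]^n$ that is bounded and bounded away from zero, then $\Phi(T)=\Theta(T^{1/3})$.*

By part (b) and Theorem 1, the insensitivity of $\mathsf{BIRT}$ to degeneracy cannot be retained without the horizon. The next theorem covers every distribution in the model of Balseiro and Xia, including those that are not competitive.

**Theorem 3.** *Let the arrivals be IID with finite support.*

*(a) If the extreme points of $\Lambda_*$ have pairwise disjoint supports, then an online policy that knows $P$ has $\sup_T\mathcal R_T<\infty$.*

*(b) Otherwise every policy has $\mathcal R_T+\mathcal R_{2T}=\Omega(\sqrt T)$, and $\mathsf{FIRT}$ has regret $O(\sqrt T)$.*

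In case (a), the worst-off agents split into groups that value disjoint sets of resources, and each group has a unique price.

### 4.3. Technical novelty

The form of the tilted prices follows Huang and Neely (2011) and Huang et al. (2014). The exponential drift estimate is the method of Hajek (1982). Comparing random fluctuations with a tolerance is the idea behind the lower bounds of Berry and Gallager (2002) and Sinclair et al. (2023).

The new element is the rotation cost, which replaces all curvature assumptions. The same function gives the lower bound, the step size and the restoring drift, and Lemma 2 shows that it can be learned at no cost in order. The lower bound rests on a pathwise inequality, which is why it covers clairvoyants. It needs no variance assumption, because complementary slackness supplies randomness in the directions that are costly to correct.

## 5. Examples

**Two types.** Balseiro and Xia use two agents and the types $(1,\frac12)$ and $(\frac12,1)$ in their experiments. Give these types probabilities $\frac12-d$ and $\frac12+d$, with $0\le d\le\frac14$. Then $\mu=\frac12-\frac d3$ and $\theta=\frac14-\frac d6$.

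The function $x\mapsto f(x,1-x)$ has slope $-2d$ on $[\frac13,\frac23]$ and slopes of magnitude above $\frac12$ elsewhere. Hence $\Gamma(u)=(u-2d)^+/3$ for $u\le\frac12$. Uniformly in $d$,
$$\Phi(T)=\Theta\big(\min\{\sqrt T,\,1/d\}\big).$$
At $d=0$, a known horizon permits bounded regret. A horizon known only to within $w$ periods forces regret of order $\sqrt w$.

**All exponents.** Let $b=\big(\frac{1+Z}2,\frac{1-Z}2\big)$, where $Z$ is symmetric and $\mathbb P(|Z|\le z)=z^\beta$ on $[0,1]$. This distribution is competitive, and for $|s|\le1$,
$$f\Big(\frac{1+s}2,\frac{1-s}2\Big)=\frac{1+\mathbb E\max\{|s|,|Z|\}}4=\mu+\frac{|s|^{1+\beta}}{4(1+\beta)} .$$
The optimal regret is $\Theta(T^{\beta/(1+2\beta)})$, which gives every exponent in $(0,\frac12)$.

**No competition.** Let the types $(1,0)$ and $(0,1)$ be equally likely. Every price is a fluid price, so $\Phi(T)=\Theta(\sqrt T)$. Yet giving each resource to the agent who values it has zero regret. Here $\theta=0$, so the hypothesis of Theorem 1(b) cannot be dropped.

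## 6. Conclusion

Without a horizon, the egalitarian regret of a competitive instance is determined up to constants by its rotation cost. One policy attains this rate without knowing the distribution, and knowledge of all future arrivals would not improve it. Knowledge of the horizon can reduce the regret from $\sqrt T$ to a constant, or from $T^{1/3}$ to $O(\log T)$.

Some questions remain. For noncompetitive distributions with infinite support, we determine the optimal deviation but only bound the regret from above. We have not optimized the dependence on $n$. It would also be useful to know how the rate interpolates between a constant and $\Phi(T)$ as the Hölder parameter tends to $-\infty$.

# Appendices

## A. Proofs

Let $\varepsilon_t$ be the Lipschitz constant of $\hat f_t-f$ on $\mathbb R^n$. Both functions vanish at the origin, so $|\hat f_t-f|\le\varepsilon_t$ on $\Delta_n$. Lemma 3 in Appendix B collects the probabilistic facts about the arrivals, including $\mathbb E\varepsilon_t^4\le C/t^2$.

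We use two elementary inequalities:
$$(x-k)^+\le\frac{x^2}{4k}\quad(k>0),\qquad\qquad \|z\|\le n\max_iz^i\quad(z\cdot\mathbf 1=0).\tag{3}$$
For the second, let $M=\max_iz^i$. At most $n-1$ entries are positive, and the negative entries sum to at least $-(n-1)M$. So $\|z\|^2\le(n-1)M^2+(n-1)^2M^2\le n^2M^2$.

Lemmas 1 and 2 do not use $\mu>0$, so they also apply to empirical distributions.

### A.1. Proof of Lemma 1

For any $a\in H$, Definition 1 can be written as
$$\Gamma(u)=\sum_i\gamma_i(u),\qquad\gamma_i(u)=\mu-ua^i-\mu_i(u)=\max_{\lambda\in\Delta_n}\big\{u(\lambda^i-a^i)-(f(\lambda)-\mu)\big\}.\tag{4}$$
Take $a=\lambda_*$. Each $\gamma_i$ is then convex, nonnegative and zero at $0$. Since $\mu_i(u)\ge\mu-u$, we have $\Gamma(u)\le nu$ for all $u\ge0$. With convexity, this proves (a). Part (b) follows from the definition, taking $u=1/\sqrt{nT}$ for the last claim.

For (c), we first show $f(\lambda)-u\lambda^i\ge\mu_i(u)$ in both cases. On $\Delta_n$ this is the formula for $\mu_i$. For $\lambda\in H$, let $\lambda_+$ be its positive part. Then $f(\lambda)=f(\lambda_+)$ and $\|\lambda_+\|_1\ge1$. If $u\le\mu$, then $\mu_i(u)\ge0$, so
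$$f(\lambda)-u\lambda^i\ge f(\lambda_+)-u\lambda_+^i\ge\|\lambda_+\|_1\,\mu_i(u)\ge\mu_i(u).$$
Thus $f(\lambda)-\mu\ge u(\lambda^i-\lambda_*^i)-\gamma_i(u)$ for every $i$. Now use $\gamma_i\le\Gamma$, maximize over $i$, and apply (3). ∎

### A.2. Proof of Proposition 1

By (4), there are $i$ and $\lambda\in\Delta_n$ with $u(\lambda^i-\lambda_*^i)-(f(\lambda)-\mu)\ge\Gamma(u)/n$. Put
$$g=\lambda-\lambda_*,\qquad r=\sum_j(g^j)^+,\qquad\zeta(b)=v(\lambda,b)-v(\lambda_*,b).$$
Since $g^i\le r$ and $P\zeta=f(\lambda)-\mu$,
$$0\le P\zeta\le ur,\qquad ur\ge\Gamma(u)/n.$$
Since $g\cdot\mathbf 1=0$, we also have $|g\cdot B|\le r\operatorname{sp}(B)$ for every vector $B$.

*Step 1: $\zeta$ fluctuates.* Almost surely, $\xi_*^j(b)>0$ implies $v(\lambda_*,b)=\lambda_*^jb^j$, and then $\zeta(b)\ge g^jb^j$. Hence $\zeta(b)^+\ge\sum_j(g^j)^+b^j\xi_*^j(b)$, and
$$P\zeta^+\ge\mu r.\tag{5}$$
As $u\le\mu/2$, it follows that $P|\zeta-P\zeta|=2P(\zeta-P\zeta)^+\ge2(\mu-u)r\ge\mu r$.

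Let $Z=\sum_{t=s+1}^{s+m}\zeta(b_t)$. Lemma 3(b) and the identity $\kappa\sqrt m=2um$ give
$$\mathbb E(-Z)^+\ge\tfrac12\mathbb E|Z-\mathbb EZ|-\mathbb EZ\ge r\kappa\sqrt m-rum=rum .$$

*Step 2: fluctuations cause spread or waste.* On every path $v(\lambda,b_t)\ge\lambda\cdot y_t$, so $\ell_t\ge-\zeta(b_t)+g\cdot y_t$. Since also $\ell_t\ge0$,
$$\sum_{t=s+1}^{s+m}\ell_t\ge\big(-Z+g\cdot(B_{s+m}-B_s)\big)^+\ge(-Z)^+-r\operatorname{sp}(B_s)-r\operatorname{sp}(B_{s+m}).$$
Take expectations and sum over $s=0,\dots,T-m$. There are at least $T/2$ blocks, and each period lies in at most $m$ of them. The hypothesis bounds the average spread by $\kappa^2/(32u)=um/8$. Therefore
$$mW_T\ge\frac T2\,rum-2rT\,\frac{um}8=\frac{mT\,ur}4\ge\frac{mT\,\Gamma(u)}{4n}.\qquad∎$$

### A.3. Proof of Theorem 1

*Step 1: the hindsight optimum is within $O(\Phi)$ of the fluid value.* Let $\hat\lambda$ be a fluid price of $\hat P_t$. By Lemma 1(c) with $u=n\varepsilon_t$,
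$$\hat\mu_t=\hat f_t(\hat\lambda)\ge\hat f_t(\lambda_*)+f(\hat\lambda)-\mu-\varepsilon_t\|\hat\lambda-\lambda_*\|\ge\hat f_t(\lambda_*)-\Gamma(n\varepsilon_t).$$
For any $u>0$, Lemma 1(a) and (3) give $\Gamma(n\varepsilon_t)\le\Gamma(u)+n^3\varepsilon_t^2/(4u)$. Take expectations, use $\mathbb E\hat f_t(\lambda_*)=\mu$ and $\mathbb E\varepsilon_t^2\le C/t$, and optimize over $u$. For a constant $C_1$ we obtain
$$t\mu-\mathbb E\,\mathsf{OPT}_t\le C_1\Phi(t).$$
Since $\mathsf{ALG}_t\le\lambda_*\cdot B_t$, every policy satisfies
$$\mathcal R_t\ge W_t-C_1\Phi(t).\tag{6}$$

*Step 2: an initial window.* We claim that, for every policy and every integer $N\ge1$,
$$\sum_{t\le2N}\big(\mathcal R_t+\mathbb E\operatorname{sp}(B_t)\big)\ge N\big(c\,\Phi(N)-C\big).\tag{7}$$
Write $\Phi=\Phi(N)$ and $M=16n(2C_1+1)$. By enlarging $C$, we may assume $\Phi\ge2M/\kappa$. Put
$$m=\big\lfloor(\kappa\Phi/(2M))^2\big\rfloor,\qquad u=\kappa/(2\sqrt m).$$
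Then $m\ge1$, and $m\le N/2$ because $\Phi^2\le4nN$. Also $M/\Phi\le u\le2M/\Phi$.

Evaluating the objective in Definition 1 at $2/\Phi$ shows $N\Gamma(2/\Phi)\ge\Phi/2$. By convexity, $N\Gamma(u)\ge M\Phi/4$. Proposition 1 leaves two possibilities.

- The average expected spread over periods $1,\dots,N$ exceeds $\kappa^2\Phi/(64M)$.
- We have $W_N\ge M\Phi/(16n)=(2C_1+1)\Phi$. Then (6) gives $\mathcal R_t\ge\Phi$ for $N\le t\le2N$, since $W_t\ge W_N$ and $\Phi(t)\le2\Phi$.

Either one implies (7).

*Step 3: proof of (a).* We may assume $T\ge3$. Let $N=\lfloor T/3\rfloor\ge T/5$ and $\Sigma=\sum_{t=s+1}^{s+T}\mathcal D_t$. Choose $s'\in\{s+1,\dots,s+N\}$ with $\mathcal D_{s'}\le\Sigma/N$.

The allocations after time $s'$ form a policy for the shifted arrivals, which have the same law as the original ones. Mark its quantities by primes. Then $B'_t=B_{s'+t}-B_{s'}$. Concatenating optimal allocations shows $\mathsf{OPT}'_t\le\mathsf{OPT}_{s'+t}-\mathsf{OPT}_{s'}$. These facts and (1) give
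$$\mathcal R'_t+\mathbb E\operatorname{sp}(B'_t)\le3(\mathcal D_{s'+t}+\mathcal D_{s'}).$$
Summing over $t\le2N$ and applying (7) yields $9\Sigma\ge N(c\,\Phi(N)-C)$. Since $\Phi(N)\ge\Phi(T)/5$, part (a) follows.

*Step 4: proof of (b).* With $\hat\lambda$ as in Step 1, we have $\mathsf{OPT}_t=t\hat f_t(\hat\lambda)\ge\hat\lambda\cdot B_t$. Hence
$$\mathsf{OPT}_t-\mathsf{ALG}_t\ge\big(\min_i\hat\lambda^i\big)\operatorname{sp}(B_t).$$
The value $\hat\mu_{t,-i}\le1$ is the minimum of $\hat f_t$ over the face $\{\lambda\in\Delta_n:\lambda^i=0\}$. Setting coordinate $i$ of $\hat\lambda$ to zero cannot increase $\hat f_t$, so $\hat\mu_t\ge(1-\hat\lambda^i)\hat\mu_{t,-i}$. Consequently
$$\hat\lambda^i\ge\hat\mu_{t,-i}-\hat\mu_t\ge\theta-2\varepsilon_t.\tag{8}$$
Since $\operatorname{sp}(B_t)\le t$,
$$\mathbb E\operatorname{sp}(B_t)\le\frac2\theta\mathcal R_t+t\,\mathbb P(\varepsilon_t>\theta/4)\le\frac2\theta\mathcal R_t+\frac C{\theta^2}.$$
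By (1), $\mathcal D_t\le(1+2/\theta)\mathcal R_t+C/\theta^2$. Thus (a) implies (b). ∎

### A.4. Proof of Lemma 2

Let $\lambda_*$ be a fluid price for $f$. For $\lambda\in\Delta_n$, (3) gives
$$\tilde f(\lambda)-\tilde\mu\ge\tilde f(\lambda)-\tilde f(\lambda_*)\ge f(\lambda)-\mu-n\varepsilon\max_j(\lambda^j-\lambda_*^j).$$
Apply (4) to both distributions with $a=\lambda_*$. Each summand of $\tilde\Gamma(u)$ is at most $\max_j\gamma_j(u+n\varepsilon)$. Hence $\tilde\Gamma(u)\le n\Gamma(u+n\varepsilon)$.

Write $\Phi=\Phi(ns)$, and let $u\ge1/\Phi$ attain this minimum. The claim is trivial if $n\varepsilon\Phi\ge1$. Otherwise $u-n\varepsilon\ge u(1-n\varepsilon\Phi)>0$, and
$$\tilde\Phi(s)\le\frac1{u-n\varepsilon}+ns\,\Gamma(u)\le\frac{\Phi}{1-n\varepsilon\Phi}.$$
Taking reciprocals completes the proof. ∎

### A.5. Proof of Proposition 2

Fix an epoch $m$, and drop the subscript from $a_m$, $\eta_m$, $\varepsilon_m$ and the hatted quantities. Define
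$$h=\Phi(nm)+1/\mu,\qquad\delta=\frac1{4nh},\qquad G=\{\varepsilon\le\delta\}\in\mathcal F_m .$$
Lemma 1(b), Lemma 3(a) and Markov's inequality give
$$\frac1\delta\le C\,\Phi(m)\le C\sqrt m,\qquad\mathbb P(G^c)\le C\min\Big\{\frac1{m\delta^2},\frac1{m^2\delta^4}\Big\}.\tag{9}$$

*Step 1: growth around the estimated price.* Lemma 1(c) for $\hat P$, with $u=0$, gives $\hat f\ge\hat f(a)$ on $H$. So on every path,
$$f(\lambda)-f(a)\ge-\varepsilon\|\lambda-a\|\qquad(\lambda\in H).\tag{10}$$
On $G$, Lemma 2 gives $\hat\Phi(m)\le2h$, and hence $u_m\ge1/(2h)$. Also $\hat\mu\ge\mu-\varepsilon\ge1/(2h)$. Apply Lemma 1(c) to $\hat P$ with $u=1/(2h)$, noting that $\hat\Gamma(u)\le\hat\Gamma(u_m)\le\eta$. This gives $\hat f(\lambda)-\hat f(a)\ge2\delta\|\lambda-a\|-\eta$. Therefore, on $G$,
$$f(\lambda)-f(a)\ge\delta\|\lambda-a\|-\eta\qquad(\lambda\in H).\tag{11}$$

*Step 2: a drift inequality.* For $X\perp\mathbf 1$ define
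$$\psi_X(b)=\frac{v(a-\eta X,b)-v(a,b)}\eta .$$
This is $1$-Lipschitz in $X$ and vanishes at $X=0$. The allocation rule gives $\lambda_t\cdot y_t=v(\lambda_t,b_t)$, so
$$X_{t-1}\cdot y_t=(a-\lambda_t)\cdot y_t/\eta\le-\psi_{X_{t-1}}(b_t).$$
The increment $X_t-X_{t-1}$ is the projection of $y_t$ onto $\mathbf 1^\perp$ and has norm at most $1$. Hence
$$\|X_t\|^2-\|X_{t-1}\|^2\le1-2\psi_{X_{t-1}}(b_t).$$

For a number $K\ge1$, let $U(X)=(\|X\|^2+K^2)^{1/2}$, $U_t=U(X_t)$ and $\varphi_X=\psi_X/U(X)$. Then $|\varphi_X|\le1$ and $|\varphi_{X'}-\varphi_X|\le2\|X'-X\|/U(X)$. Concavity of the square root gives
$$U_t-U_{t-1}\le\frac1{2U_{t-1}}-\varphi_{X_{t-1}}(b_t).$$

Let $A_t$ and $\tau$ be as in Lemma 3(c). Both are zero for IID arrivals. Put $\sigma=3+2\tau$ and $V_t=U_t-A_t[\varphi_{X_t}]$ for $m\le t\le2m$. Then $|V_t-U_t|\le\tau$ and $|V_t-V_{t-1}|\le\sigma$.

Apply Lemma 3(c) to $\varphi_{X_{t-1}}$, and note that $|A_t[\varphi_{X_t}-\varphi_{X_{t-1}}]|\le2\tau/U_{t-1}$. Since $\frac12+2\tau\le\sigma-2$, we obtain
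$$\mathbb E[V_t-V_{t-1}\mid\mathcal F_{t-1}]\le\frac{\sigma-2-P\psi_{X_{t-1}}}{U_{t-1}}.\tag{12}$$

*Step 3: the fourth moment.* Take $K=\sqrt m$. By (10), $P\psi_X\ge-\varepsilon\|X\|$, so the drift (12) is at most $\sigma/\sqrt m+\varepsilon$. The Doob decomposition of $V$ gives
$$\|X_t\|\le\|X_m\|+C\sqrt m+m\varepsilon+M_t\qquad(m\le t\le2m),$$
where $M$ is a martingale with $M_m=0$ and increments bounded by $2\sigma$. By Lemma 3(a) and Azuma's inequality, the last two terms have $L^4$ norm at most $C\sqrt m$. Summing these norms over the epochs proves $\mathbb E\|X_t\|^4\le Ct^2$.

*Step 4: the first moment.* Now take $K=1/\delta$ and work on $G$. By (11), $P\psi_X\ge\delta\|X\|-1\ge\delta U(X)-2$. So the drift (12) is at most $\sigma/U_{t-1}-\delta$.

Let $\omega=\delta/(4\sigma^2)$. Using $e^z\le1+z+z^2$ for $|z|\le1$,
$$\mathbb E\big[e^{\omega(V_t-V_{t-1})}\mid\mathcal F_{t-1}\big]\le1-\tfrac34\omega\delta+\omega\sigma/U_{t-1}.$$
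If $U_{t-1}\ge2\sigma/\delta$, the right side is at most $1-\omega\delta/4$. Otherwise $V_{t-1}\le3\sigma/\delta$, so $e^{\omega V_{t-1}}\le2$. We always have $1/U_{t-1}\le\delta$. In both cases,
$$\mathbb E\big[e^{\omega V_t}\mid\mathcal F_{t-1}\big]\le(1-\omega\delta/4)\,e^{\omega V_{t-1}}+2\omega\sigma\delta .$$
Iterating gives $\mathbb E[e^{\omega V_t}\mid\mathcal F_m]\le e^{\omega(V_m-\delta(t-m)/4)}+8\sigma$. By Jensen's inequality, on $G$,
$$\mathbb E\big[\|X_t\|\mid\mathcal F_m\big]\le\big(\|X_m\|-\delta(t-m)/4\big)^++C/\delta .$$
Cauchy–Schwarz, Step 3 and (9) give $\mathbb E[\|X_t\|;G^c]\le C/\delta$. Hence
$$\mathbb E\|X_t\|\le\mathbb E\big(\|X_m\|-\delta(t-m)/4\big)^++C\,\Phi(m)\qquad(m\le t\le2m).\tag{13}$$

At $t=2m$, (3) bounds the first term by $\mathbb E\|X_m\|^2/(\delta m)\le C/\delta$. Thus $\mathbb E\|X_{2m}\|\le C\,\Phi(m)$ for every epoch, with one constant. Since $\|X_1\|\le1$, it follows that $\mathbb E\|X_m\|\le C\,\Phi(m)$ at the start of every epoch. Substituting into (13) proves the claim for all $t$. ∎

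### A.6. Proof of Theorem 2

Since $\operatorname{sp}(B_T)\le2\|X_T\|$, inequality (2) and Proposition 2 reduce the theorem to $W_T\le C\,\Phi(T)$. We keep the notation of Section A.5.

*Step 1: the waste of one epoch.* Put $\chi_t=v(\lambda_t,\cdot)-v(\lambda_*,\cdot)$. Since $\lambda_t\cdot y_t=v(\lambda_t,b_t)$ and $\lambda_t-\lambda_*\perp\mathbf 1$,
$$\ell_t=-\chi_t(b_t)+(a-\lambda_*-\eta X_{t-1})\cdot(X_t-X_{t-1}).$$
We have $-2X_{t-1}\cdot(X_t-X_{t-1})\le\|X_{t-1}\|^2-\|X_t\|^2+1$. So over the epoch, the second terms sum to at most
$$\|a-\lambda_*\|\,\|X_{2m}-X_m\|+\frac\eta2\big(\|X_m\|^2+m\big).$$

For the first terms, $P\chi_t=f(\lambda_t)-\mu\ge0$ by Lemma 1(c). Lemma 3(c) then gives
$$-\mathbb E\sum_{t=m+1}^{2m}\chi_t(b_t)\le\mathbb E\Big[A_{2m}[\chi_{2m}]-A_m[\chi_{m+1}]+\sum_{t=m+1}^{2m-1}A_t[\chi_t-\chi_{t+1}]\Big].$$
Here $|\chi_t|\le\|a-\lambda_*\|+2m\eta$ and $|\chi_t-\chi_{t+1}|\le\eta$. The right side is therefore at most $\tau\,\mathbb E[2\|a-\lambda_*\|+5m\eta]$.

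Let $L=\sqrt m\,\|a-\lambda_*\|+m\eta$. The two bounds, Cauchy–Schwarz and Proposition 2 give
$$W_{2m}-W_m\le C\,\mathbb E\Big[L\Big(1+\frac{\|X_m\|^2+\|X_{2m}\|^2}m\Big)\Big]\le C\,(\mathbb EL^2)^{1/2}.\tag{14}$$

*Step 2: bounding $L$.* On every path $m\hat\Gamma(u_m)\le\hat\Phi(m)\le2\sqrt{nm}$, so $L\le C\sqrt m$. On $G$, inequality (11) at $\lambda=\lambda_*$ gives $\|a-\lambda_*\|\le\eta/\delta$. By (9), $L\le Cm\eta$ on $G$.

Evaluating the objective of $\hat\Phi(m/2)$ at $u_m$ shows
$$\frac m2\,\hat\Gamma(u_m)\le\hat\Phi(m)-\hat\Phi(m/2).$$
On $G$ we have $\hat\Phi(m/2)\le\hat\Phi(m)\le2h$. Lemma 2, applied in both directions, yields
$$\hat\Phi(m)\le\Phi(nm)+2n\varepsilon h^2,\qquad\hat\Phi(m/2)\ge\Phi\big(\tfrac m{2n}\big)-2n\varepsilon h^2 .$$
Thus, on $G$,
$$m\eta\le2\big[\Phi(nm)-\Phi\big(\tfrac m{2n}\big)\big]+8n\varepsilon h^2+1/m .$$
We have $h\le C\,\Phi(m)$ and $\mathbb E\varepsilon^2\le C/m$. By (9), the event $G^c$ contributes at most $C\sqrt m/(m\delta^2)$ to $(\mathbb EL^2)^{1/2}$. So (14) becomes
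$$W_{2m}-W_m\le C\Big[\Phi(nm)-\Phi\big(\tfrac m{2n}\big)+\frac{\Phi(m)^2}{\sqrt m}\Big].\tag{15}$$

*Step 3: summation.* Sum (15) over $m=2^k<T$. With $j=\lceil\log_2(2n)\rceil$, the differences contribute at most
$$\sum_k\big[\Phi(2^{k+j})-\Phi(2^{k-j})\big]\le2j\,\Phi(2^jT)\le C\,\Phi(T).$$
Each remaining term is at most $\min\{4n\sqrt m,\ \Phi(T)^2/\sqrt m\}$. Splitting at $m=\Phi(T)^2$ gives two geometric series, each at most $C\,\Phi(T)$. Since $W_1\le1$ and $W$ is nondecreasing, $W_T\le C\,\Phi(T)$. ∎

### A.7. Proof of Proposition 3

Throughout, we use (4) with $a=\lambda_*$, and constants may depend on $P$.

(a) If $\Gamma(u)=0$, then $\Phi\le\max\{1,1/u\}$. Conversely, suppose $\Phi\le R$. Every minimizer in Definition 1 is at least $1/R$, so $T\,\Gamma(1/R)\le R$ for all $T$. Hence $\Gamma(1/R)=0$. With finite support, $f$ is piecewise linear. A unique minimizer then gives $f(\lambda)-\mu\ge c\|\lambda-\lambda_*\|$ on $\Delta_n$, so $\Gamma(c)=0$.

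(b) The maximizers in (4) satisfy $f(\lambda)-\mu\le u$, so they approach $\Lambda_*$ as $u\downarrow0$. Therefore $\Gamma(u)/u$ decreases to
$$k=\sum_i\max_{\lambda\in\Lambda_*}(\lambda^i-\lambda_*^i),$$
which is zero exactly when $\Lambda_*$ is a single point. If $k>0$, then $\Phi(T)\ge2\sqrt{kT}$, and Lemma 1(b) gives the upper bound. If $k=0$, taking $u=M/\sqrt T$ gives $\limsup_T\Phi(T)/\sqrt T\le1/M$ for every $M$.

(c) By (4), $\Gamma(u)\le n\max_{d\ge0}(ud-cd^{1+\beta})=O(u^{1+1/\beta})$. For the reverse bound, apply Lemma 1(c) at a point whose distance from $\lambda_*$ is a small multiple of $u^{1/\beta}$. So $\Gamma(u)=\Theta(u^{1+1/\beta})$ on $(0,1]$, and minimizing over $u$ gives the claim.

(d) We verify (c) with $\beta=1$. The distribution is competitive, and the argument for (8), applied to $P$ itself, gives $\lambda_*^i\ge\theta$ for all $i$. The maximizer $I=I(b)$ of $\lambda_*^ib^i$ is almost surely unique. By complementary slackness, $\mathbb E[b^i;I=i]=\mu$ for all $i$. For $\lambda\in\Delta_n$ it follows that
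$$f(\lambda)-\mu=\mathbb E\big[v(\lambda,b)-\lambda^Ib^I\big].$$

Let $d=\|\lambda-\lambda_*\|$ and $z^k=\lambda_*^kb^k$. The integrand lies in $[0,2d]$. It vanishes unless two coordinates of $z$ are within $2d$ of each other, which has probability $O(d)$. Hence $f(\lambda)-\mu=O(d^2)$.

For the lower bound, let $d>0$. By (3), there are $j$ with $\lambda^j\ge(1+d/n)\lambda_*^j$ and $i$ with $\lambda^i\le\lambda_*^i$. Consider the event
$$z^i\in[\theta/2,\theta],\qquad\Big(1-\frac d{4n}\Big)z^i\le z^j<z^i,\qquad z^k<\theta/4\quad(k\ne i,j).$$
It has probability $\Omega(d)$. On it $I=i$, and the integrand is at least
$$z^i\Big[\Big(1+\frac dn\Big)\Big(1-\frac d{4n}\Big)-1\Big]\ge\frac{\theta d}{4n}.$$
Hence $f(\lambda)-\mu=\Omega(d^2)$. ∎

### A.8. Proof of Theorem 3

Here $\Lambda_*$ is a polytope. Put $Z_T(\lambda)=\sum_{t\le T}v(\lambda,b_t)$, so that $\mathsf{OPT}_T=\min_{\Delta_n}Z_T$.

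(a) Let the extreme points be $\nu_1,\dots,\nu_k$, with disjoint supports $S_1,\dots,S_k$. By strict complementarity in linear programming, we may choose $\xi_*$ so that every agent outside $S=\bigcup_jS_j$ has mean utility above $\mu$.

Let $\mathcal T_j$ be the set of types that some agent in $S_j$ values positively. By complementary slackness with $\nu_j$, the policy $\xi_*$ gives these types only to $S_j$. So the sets $\mathcal T_j$ are disjoint.

The instance restricted to the agents in $S_j$ has fluid value $\mu$ and unique fluid price $\nu_j$. By Theorem 2 and Proposition 3(a), $\mathsf{FIRT}$ has bounded regret on it. If $|S_j|=1$, giving everything to that agent has zero regret.

Run one copy for each $j$ on the coordinates $S_j$ of all arrivals. Follow copy $j$ on types in $\mathcal T_j$, and follow $\xi_*$ on the remaining types. The agents in $S_j$ obtain exactly their utilities in copy $j$. The other agents obtain their utilities under $\xi_*$. Since $\mathsf{OPT}_T$ is at most each restricted optimum $\mathsf{OPT}_T^{(j)}$,
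$$\mathsf{OPT}_T-\mathsf{ALG}_T\le\sum_j\big(\mathsf{OPT}_T^{(j)}-\mathsf{ALG}_T^{(j)}\big)+\sum_{i\notin S}\big(Z_T(\nu_1)-B_T^i\big)^+ .$$
The first sum has bounded expectation. Each term of the second is the positive part of a random walk with bounded steps and negative drift. Its expectation is bounded, by (3) applied to the centered walk.

(b) The upper bound follows from Theorem 2 and Lemma 1(b). The lower bound takes three steps.

*Step 1: nested supports.* The function $F(\lambda)=f(\lambda)-\mu\|\lambda\|_1$ is nonnegative on $\mathbb R_+^n$ and vanishes exactly on the cone over $\Lambda_*$. For coordinate-wise maxima and minima,
$$v(\nu\vee\nu',b)+v(\nu\wedge\nu',b)\le v(\nu,b)+v(\nu',b),$$
so $F$ satisfies the same inequality. Hence $\nu\wedge\nu'$ lies in the cone whenever $\nu,\nu'\in\Lambda_*$.

Apply this to two distinct extreme points with overlapping supports. Their minimum is nonzero, so some extreme point is supported within the overlap. It differs from at least one of the two. Thus there are distinct extreme points $\nu,\nu'$ and a number $M\ge1$ with $\nu'\le M\nu$.

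*Step 2: an event of positive probability.* Let $Y_T=\sum_{t\le T}b_t*\xi_*(b_t)$. For $\lambda\in\Lambda_*$ we have $Z_T(\lambda)=\lambda\cdot Y_T$, with mean $T\mu$. Let $\mathcal L$ be the linear span of $\Lambda_*-\Lambda_*$. The projection of $Y_T$ onto $\mathcal L$ is a centered random walk.

Its covariance on $\mathcal L$ is nonsingular. Indeed, each nonzero $g\in\mathcal L$ is a positive multiple of a difference of two fluid prices. Inequality (5), whose proof applies to any such pair, shows that $g\cdot Y_1$ is not almost surely zero.

By the central limit theorem, the projections of $(Y_T,Y_{2T})/\sqrt T$ converge to a Gaussian law with full support on $\mathcal L\times\mathcal L$. The normal cones of $\Lambda_*$ at its vertices have nonempty interior in $\mathcal L$. So for large $T$, with probability bounded away from zero, all of the following hold:

- $\nu$ minimizes $Z_T$ over $\Lambda_*$;
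- $\nu'$ minimizes $Z_{2T}$ over $\Lambda_*$;
- $Z_T(\nu')-Z_T(\nu)\ge\sqrt T$.

Every $Z_T$ is linear on the cells of one fixed finite polyhedral subdivision of $\Delta_n$, so it attains its minimum at a vertex of that subdivision. By the law of large numbers, no vertex outside $\Lambda_*$ is a minimizer, with probability tending to one. We may therefore also require $\mathsf{OPT}_T=Z_T(\nu)$ and $\mathsf{OPT}_{2T}=Z_{2T}(\nu')$.

*Step 3: regret on this event.* Let $r_t=\mathsf{OPT}_t-\mathsf{ALG}_t\ge0$. Since $v(\nu',b_t)\ge\nu'\cdot y_t$ in every period,
$$r_{2T}\ge Z_{2T}(\nu')-\nu'\cdot B_{2T}\ge Z_T(\nu')-\nu'\cdot B_T .$$
Since $\nu'\le M\nu$ and $\nu\cdot B_T\le Z_T(\nu)=\mathsf{OPT}_T$,
$$\nu'\cdot B_T-\mathsf{OPT}_T\le\nu'\cdot(B_T-\mathsf{ALG}_T\mathbf 1)\le M\nu\cdot(B_T-\mathsf{ALG}_T\mathbf 1)\le Mr_T .$$
Adding the two inequalities gives $r_{2T}+Mr_T\ge Z_T(\nu')-Z_T(\nu)\ge\sqrt T$. Taking expectations completes the proof. ∎

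## B. Additional results

**Lemma 3.** *The arrival process has the following properties.*

*(a) $\mathbb E\varepsilon_m^4\le C/m^2$, where $C$ depends only on $n$ and $\alpha$.*

*(b) If $\varphi$ is bounded and $P\varphi=0$, then*
$$\mathbb E\Big|\sum_{t=s+1}^{s+m}\varphi(b_t)\Big|\ge\alpha^2\sqrt{m/8}\;P|\varphi| .$$

*(c) For bounded $\varphi$, let $A_t[\varphi]=\sum_{k\ge1}(Q^k\varphi(b_t)-P\varphi)$, and put $\tau=2(1-\alpha)/\alpha$. Then $A_t$ is linear and $|A_t[\varphi]|\le\tau\sup|\varphi|$. If $t\ge2$ and $\varphi$ is determined by $\mathcal F_{t-1}$, then*
$$\mathbb E\big[\varphi(b_t)+A_t[\varphi]\mid\mathcal F_{t-1}\big]=P\varphi+A_{t-1}[\varphi].$$

*Proof.* Write $Q=\alpha P+(1-\alpha)Q'$, where the kernel $Q'$ also preserves $P$. Generate the chain with independent coins of success probability $\alpha$. On a success, $b_t$ is a fresh draw from $P$. Otherwise it is drawn from $Q'(b_{t-1},\cdot)$. Period 1 counts as a success. Given the coins, the runs that begin at successive successes are independent, and every $b_t$ has law $P$.

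(a) First let the arrivals be IID. Let $i(\lambda,b)$ be the least maximizer of $\lambda^ib^i$. The vector $g(\lambda,b)$ with coordinates $b^i\mathbf 1\{i(\lambda,b)=i\}$ is a subgradient of $v(\cdot,b)$ at $\lambda$. Both $f$ and $\hat f_m$ are Lipschitz and differentiable almost everywhere, so
$$\varepsilon_m\le\sup_\lambda\|(\hat P_m-P)g(\lambda,\cdot)\| .$$
Coordinate $i$ of $g$ equals $\int_0^1\mathbf 1\{i(\lambda,b)=i,\ b^i>z\}\,dz$. The sets in this integral are intersections of at most $n$ open or closed half-spaces. The class $\mathcal C$ of such intersections has finite VC dimension $d_n$, and
$$\varepsilon_m\le n\sup_{S\in\mathcal C}|\hat P_m(S)-P(S)| .$$
The expectation of this supremum is at most an absolute constant times $\sqrt{d_n/m}$ (Vershynin 2018, Theorem 8.3.23). The bounded differences inequality gives the same order for its $L^4$ norm.

For general $\alpha$, group the periods $t\le m$ by the number $j$ of periods since the last success. Let $N_j$ be the size of group $j$. Given the coins, the arrivals in each group are IID. Also $\mathbb EN_j^2\le m\,\mathbb EN_j\le m^2(1-\alpha)^j$. The triangle inequality gives
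$$m\,(\mathbb E\varepsilon_m^4)^{1/4}\le C\sum_{j\ge0}(\mathbb EN_j^2)^{1/4}\le C\sqrt m\sum_{j\ge0}(1-\alpha)^{j/4}\le C\sqrt m .$$

(b) Let $J$ be the set of periods $t$ in the block for which coins $t$ and $t+1$ both succeed. Then $\mathbb E|J|\ge\alpha^2m$. Given the coins, the terms indexed by $J$ are IID and independent of the other terms, which have mean zero. Apply Jensen's inequality, symmetrization, and Khintchine's inequality with constant $1/\sqrt2$. This yields
$$\mathbb E\Big|\sum_{t=s+1}^{s+m}\varphi(b_t)\Big|\ge\mathbb E\Big|\sum_{t\in J}\varphi(b_t)\Big|\ge\frac1{\sqrt8}\,\mathbb E\Big(\sum_{t\in J}\varphi(b_t)^2\Big)^{1/2}\ge\frac{\mathbb E|J|\;P|\varphi|}{\sqrt{8m}},$$
where the last step is Cauchy–Schwarz.

(c) The decomposition of $Q$ gives $|Q^k\varphi-P\varphi|\le2(1-\alpha)^k\sup|\varphi|$, which proves the bound. The identity follows from the Markov property by shifting the index of summation. ∎

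The last lemma justifies the known-horizon entry for densities in Table 1. It is the standard martingale analysis of re-solving (compare Ma et al. 2025) and is included only for comparison.

**Lemma 4.** *Let the arrivals be IID with a known density as in Proposition 3(d). If $T$ is known, an online policy has regret $O(\log T)$ at time $T$.*

*Proof.* Constants may depend on $P$. For $z\perp\mathbf 1$, let $\lambda(z)$ minimize $f(\lambda)+\lambda\cdot z$ over $\Delta_n$. The quadratic growth proved in Section A.7 gives $\|\lambda(z)-\lambda_*\|\le C\|z\|$. So $\lambda(z)$ is strictly positive when $\|z\|\le c_0$, for some $c_0>0$.

Giving each resource to the maximizer of $\lambda(z)^ib^i$ yields mean utilities $\nabla f(\lambda(z))$. By optimality of $\lambda(z)$, this vector equals $-z$ plus a multiple of $\mathbf 1$. The expected waste of the rule is at most $(\lambda(z)-\lambda_*)\cdot\nabla f(\lambda(z))\le C\|z\|^2$.

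Put $z_t=X_t/(T-t)$. Let $S$ be the first time at which $\|z_t\|>c_0$ or $t=T-1$. Use $\lambda(z_{t-1})$ in periods $t\le S$, and use $\lambda_*$ afterward. For $t\le S$,
$$z_t-z_{t-1}=\frac{X_t-X_{t-1}+z_{t-1}}{T-t}.$$
This increment has conditional mean zero and conditional second moment at most $(T-t)^{-2}$. Hence $\mathbb E\|z_{t\wedge S}\|^2\le2/(T-t)$, and $W_T=O(\log T)$.

Markov's inequality gives $\mathbb P(S\le t)\le C/(T-t)$ for $t\le T-2$, so $\mathbb E[T-S]=O(\log T)$. Finally $\|X_T\|\le C(T-S)$, and (2) completes the proof. ∎
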